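# The Number of Basis Changes in Scaling Algorithms for Network Flows and Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling algorithm solves min(cx : Ax = b, x ≥ 0), with m equations and n variables, by rounding b up to more and more binary places and reoptimizing. We ask how often the optimal basis must change, and whether a bound independent of the data is peculiar to networks.

For minimum cost flows with generic costs the worst case is Θ(m²), which improves Orlin's bound of O(m² log m). His two dual simplex rules take Θ(m⁴) and Θ(m³) pivots after phase 1 in the worst case, and the first of these bounds disproves a conjecture of his. For networks with gains the number of changes is finite but can be exponential in m. For every other matrix that contains the unit vectors and their negatives, it can be infinite after a positive rescaling of the rows.

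The fault lies with rounding up. If we may use any right hand side consistent with the digits read so far, then O(m³ log² 2n) changes suffice for every linear program that has an optimal basis. Polynomially many suffice even if A and c are also read digit by digit. These last rules bound the number of changes only; we do not implement them in polynomial time.

**Key words:** scaling, network flow, dual simplex algorithm, generalized network, parametric linear programming.

## Introduction

Let A be a real m × n matrix of rank m. Our subject is the linear program

$$\text{Minimize } cx \quad \text{subject to } Ax=b,\ x\ge 0. \tag{1}$$

The scaling technique approaches (1) through a sequence of right hand sides. Let b(0) = ⌈b⌉. For ℓ = (s−1)m + r, with s ≥ 1 and 1 ≤ r ≤ m, let

$$b_i(\ell)=\begin{cases}\lceil 2^s b_i\rceil/2^s & \text{if } i\le r,\\ \lceil 2^{s-1} b_i\rceil/2^{s-1} & \text{if } i>r.\end{cases}$$

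We write PROB(ℓ) for problem (1) with right hand side b(ℓ). *Step* ℓ passes from PROB(ℓ−1) to PROB(ℓ). It belongs to *phase* s, and it lowers component r by 0 or by $2^{-s}$.

Choose an optimal basis for each PROB(ℓ). The sequence of bases is *lazy* if it keeps each basis for as long as that basis remains optimal. Orlin (1984) discovered that for a network a lazy sequence changes only O(m² log m) times, however many digits b has. Is this a property of networks, of rounding up, or of linear programs in general?

We first keep the rounding fixed and vary the matrix. For networks with generic costs we prove the bound 5m² + m and show that its order is best possible. We also determine the worst case of both of Orlin's dual simplex rules. For networks with gains the number of changes is finite, but it can reach $2^{m/2-2}-1$. Any other matrix that contains the columns $\pm e_i$ has a positive row scaling for which the basis can be forced to change forever.

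We then vary the rounding. Suppose that the basis need only be optimal for some data consistent with the digits read so far. Then every linear program with an optimal basis can be scaled with a number of changes polynomial in m and n. With randomization, m ln(en/m) expected changes suffice, and this order cannot be improved. The rules that achieve these bounds enumerate bases and take exponential time.

## 1. Background

Scaling the right hand side goes back to Edmonds and Karp (1972). Tardos (1985) gave the first minimum cost flow algorithm whose operation count is independent of the data. Orlin (1984) obtained such a count from the sequence PROB(ℓ) itself, by skipping the steps that leave the tree optimal. He also turned the sequence into two dual simplex rules, with O(m⁴ log m) and O(m³ log m) pivots. He asked whether the first bound is attained, and conjectured that the first rule also needs only O(m³ log m) pivots.

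Later work changed the algorithm. Orlin (1993) used contraction to reach O(m log m) shortest path computations. Orlin, Plotkin and Tardos (1993) and Armstrong and Jin (1997) designed other dual simplex rules. We claim no improvement on those algorithms. For the sequence PROB(ℓ), however, the bounds of 1984 are the best that we know of. Le Bodic et al. (2015) gave lower bounds for scaling the objective over 0/1 polytopes, in terms of the length of the data.

Strongly polynomial algorithms are now known for networks with gains (Dadush et al. 2024), and have been announced for all linear programs (see Li, Tang and Fang 2026). They have the exact data from the start, so they do not settle our question. Bases that are optimal for some data in a box are studied in interval linear programming (Hladík 2012). Nested sets that arrive one at a time are studied in convex body chasing (Bansal et al. 2018), where one pays for distance moved rather than for each change. We have not found the number of basis changes considered in either subject.

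Section 2 proves the upper bound for networks. Section 3 gives the matching example and treats the pivot rules. Section 4 considers rounding up for other matrices, and Section 5 considers other ways of rounding. Logarithms are to base 2 unless written ln.

## 2. Scaling in Networks

### Notation and Definitions

Let G = (V,E) be a directed graph with V = {0,1,…,m} and n edges. Vertex 0 is the *root*. For i ≥ 1, equation i of (1) says that the flow out of i minus the flow into i is $b_i$. Paths and circuits may use edges forward or backward, and a backward edge contributes the negative of its cost. We make the assumptions of Orlin (1984).

**A1.** G is strongly connected.

**A2.** No directed circuit has negative cost.

**A3.** No circuit has zero cost.

A1 is obtained by adding artificial edges, and A3 by perturbing the costs. Every right hand side then has a unique optimal flow, whose support is a forest. We write x(ℓ) for the optimal flow of PROB(ℓ), and $x^*$ for that of (1).

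A walk is *residual* for a flow if each of its backward edges carries positive flow. Given potentials π with π(0) = 0, the *reduced cost* of an edge (i,j) is $c_{ij}+\pi(i)-\pi(j)$. The edge is *tight* if this is zero. For an optimal flow, let d(i) be the least cost of a residual path from the root to i. The potentials d give nonnegative reduced costs, and they are tight on the support.

**REMARK 1.** A closed residual walk for an optimal flow has nonnegative cost. If its cost is zero, then all of its edges lie in the support. Indeed, the walk splits into circuits, which have positive cost by A3, and single edges traversed once in each direction. □

The next lemma collects two standard facts.

**LEMMA 1.** Let b′ ≥ b″, with optimal flows x′, x″ and distances d′, d″.

(i) The difference x″ − x′ is a sum of flows on paths that start at the root. The paths ending at i carry $b'_i-b''_i$ in total. Their forward edges have $x''_e>x'_e$, and their backward edges have $x''_e<x'_e$.

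(ii) d′ ≤ d″.

**PROOF.** Decompose x″ − x′ into paths and circuits that conform to its signs. Only the root can have positive net outflow. A circuit in the decomposition would be residual for x′, and its reverse would be residual for x″. Its cost would therefore be zero, contrary to A3. This proves (i).

Suppose that X = {i : d″(i) < d′(i)} is nonempty. An edge leaving X is not tight for d′, so it carries no flow in x′. An edge entering X is not tight for d″, so it carries no flow in x″. Summing supplies over X gives

$$b'(X)\le 0\le b''(X)\le b'(X).$$

Hence x″ has no flow on the edges leaving X either. But then a shortest residual path for x″ has no way to enter X from the root. □

### Stranded Vertices

We call a vertex *stranded at time* k if the support of x(k) does not connect it to the root.

**LEMMA 2.** Suppose that step ℓ treats vertex r and changes the support of the optimal flow. Then it lowers the supply of r, and r is stranded at time ℓ−1 or at time ℓ.

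**PROOF.** The first claim follows from uniqueness. Let the step belong to phase s, and suppose that the support of x(ℓ−1) contains a path from the root to r. All flows are multiples of $2^{-s}$, so we may send $2^{-s}$ units along this path. The new flow uses no new edge, and so it is x(ℓ). If its support is smaller, then an edge of the path has been lost. Since the support is a forest, r is then stranded. □

The following lemma is the main new point. It restricts the way in which the rounding error of a once stranded vertex is corrected at all later times.

**LEMMA 3.** Let i be stranded at time k, and let ℓ ≥ k. Let P be a path ending at i in the decomposition of $x^*-x(\ell)$ given by Lemma 1. Then P has a forward edge e with $x_e(k)=0$ or $x_e(\ell)=0$.

**PROOF.** Suppose not, and write $d_k$ and $d_\ell$ for the distances at the two times. The backward edges of P carry flow in x(ℓ), and by supposition so do the forward edges. Thus the cost of P is $d_\ell(i)$.

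The forward edges of P also carry flow in x(k), so the reverse of P is residual for x(k). Append it to a shortest residual path for x(k) from the root to i. The resulting closed walk has cost $d_k(i)-d_\ell(i)\le 0$. By Remark 1 it lies in the support of x(k), so i is not stranded at time k. □

**THEOREM 1.** Under A1–A3, and for any real b, at most 5m² + m steps change the support of the optimal flow. Hence a lazy sequence of optimal trees changes at most 5m² + m times.

**PROOF.** For each phase s, let

$$L_s=\{e: 0<x^*_e<2m\,2^{-s}\},\qquad W_s=\sum_{e\in L_s}x^*_e .$$

From the start of phase s onward, the total rounding error is less than $2m\,2^{-s}$. By Lemma 1(i),

$$x^*_e>0 \text{ and } e\notin L_s \quad\text{imply}\quad x_e(k)>0 \text{ for all } k\ge (s-1)m. \tag{2}$$

An *epoch* is a maximal run of phases with the same set $L_s$. These sets decrease and have at most m edges, so there are at most m+1 epochs.

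Call a step *critical* if it changes the support. In each epoch, set aside the first critical step of each vertex. This accounts for at most m(m+1) steps.

Fix a phase s, and let ℓ = (s−1)m. Let R be the set of vertices that have a critical step in phase s that was not set aside. Each vertex of R had a critical step in an earlier phase of the same epoch. By Lemma 2, it was stranded at some time between the start of the epoch and ℓ.

Now decompose $x^*-x(\ell)$. Forward edges have $x^*_e>0$. Lemma 3 and (2), applied to the first phase of the epoch, show that every path ending in R has a forward edge in $L_s$. The paths using e as a forward edge carry at most $x^*_e$ in total. Therefore

$$\sum_{i\in R}\big(b_i(\ell)-b_i\big)\le W_s .$$

Each term on the left is at least $2^{-s}$, since phase s lowers the supply of each vertex of R. Thus $|R|\le 2^sW_s$. Finally,

$$\sum_s 2^sW_s=\sum_{e:\,x^*_e>0}x^*_e\sum_{s:\ 2^s<2m/x^*_e}2^s\le 4m^2 .$$

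This proves the first claim. An optimal tree remains optimal as long as it contains the support, which gives the second. □

Orlin's version of the Edmonds-Karp algorithm spends O(n + m log m) arithmetic steps per tree, after an initial shortest path computation. In his model of computation, it therefore takes O(m²(n + m log m)) steps.

## 3. The Worst Case of the Two Dual Simplex Rules

Both of Orlin's rules start, after phase 1, from the tree of shortest directed paths to the root. They pass through optimal trees for PROB(0), PROB(1), and so on. We count the pivots from that starting tree until the tree is optimal for (1).

The *first rule* is his Algorithm 2. Suppose that step ℓ lowers the supply of r, and that the tree T is optimal for PROB(ℓ−1).

```
While T is infeasible for PROB(ℓ) do
begin
    let a be the first backward edge with x_a(ℓ−1) = 0
        on the path in T from the root to r;
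    let S be the component of T − a that contains r;
    replace a by an edge of least reduced cost directed into S;
end.
```

These pivots leave the flow x(ℓ−1) unchanged. The *second rule*, his Algorithm 3, keeps a positive flow on every tree edge directed toward the root. It pivots only when a step destroys this property.

In the proofs of his Theorems 2 and 3, Orlin shows that one step costs at most (m+1)² pivots under the first rule, and at most m+1 pivots under the second.

**THEOREM 2.** Over networks satisfying A1–A3 with $-1<b_i\le 1$, the worst case number of tree changes is Θ(m²). The worst case number of pivots after phase 1 is Θ(m⁴) for the first rule and Θ(m³) for the second.

Neither rule pivots in a step that preserves the support, so the upper bounds follow from Theorem 1. One family of networks gives all three lower bounds. In it, the flow on a long path is reversed Ω(m²) times. During each reversal, the first rule drags Ω(m) idle vertices along the whole path.

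### The Network

Let q ≥ 2 be even. Besides the root there are m = 8q+1 vertices, numbered in the following order:

- *sinks* $z_j,w_j,w'_j$ for 1 ≤ j ≤ q;
- *sources* $a_1,\dots,a_{2q}$, followed by sources $f_1,\dots,f_q$;
- the *spine* $v_0,\dots,v_q$;
- *passengers* $u_1,\dots,u_q$.

For other values of m, add vertices of zero supply that are adjacent only to the root.

For odd i, the *near end* of the spine for i is $v_0$ and the *far end* is $v_q$. For even i the ends are exchanged. Put K = q+1, D = K², and M = (2q+2)D. The edges are as follows.

| Edges | Cost |
|---|---|
| $(v_{h-1},v_h)$ and $(v_h,v_{h-1})$ | 1 |
| each passenger to each spine vertex | 0 |
| $(v_0,w_j)$ and $(v_q,w'_j)$ | 0 |
| $f_i$ to the near end for i | 0 |
| $a_{2i-1}$ and $a_{2i}$ to the far end for i | 0 |
| $(f_i,z_j)$ for all i, j | −iK |
| $(0,z_j)$ | 2jD |
| $(0,w_j)$ and $(0,w'_j)$ | (2j+1)D |
| root to each source and spine vertex; each vertex other than a sink to the root | M |
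| root to each passenger; each sink to the root | 2M |

Choose an integer σ with $2^\sigma>2q+1$, and let $\delta_j=2^{-j\sigma}$. The sinks $z_j$ and $w_j$ have demand $(2q+1)\delta_j$, and $w'_j$ has demand $(2q-1)\delta_j$. Every source has supply $\delta_q$. All other supplies are zero.

Fix i and j between 1 and q. Consider phase jσ, and measure flow in units of $\delta_j$. The *later sinks*, those with index greater than j, still have rounded demand zero. The other demands are exact once the phase has treated the sinks. Each source has rounded supply 2 before it is treated, and 1 afterward.

For θ = 0, 1, 2, consider the time at which the phase has treated the sinks and exactly the first 2i−2+θ sources. Define a flow $x^\theta$ as follows.

- Each $a_g$, and each $f_g$ with g < i, sends its whole supply to the spine.
- The source $f_i$ sends θ to the spine and 2−θ to $z_j$. Each $f_g$ with g > i sends 2 to $z_j$.
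- The spine meets the demands of $w_j$ and $w'_j$. The root meets the rest of the demand of $z_j$, which is positive, and the demands of the sinks of index less than j.
- The spine carries one unit toward the near end for i if θ = 0, nothing if θ = 1, and one unit away from that end if θ = 2.

This flow is feasible. For i = 1 and θ = 0, each end receives 2q units from sources, so one unit must move toward $v_0$. Each subsequent step removes one unit at the far end and adds one at the near end. The flow for (i, θ = 2) is the flow for (i+1, θ = 0).

Let F be the support of $x^1$ together with the edges from the later sinks to the root. Let Π = 2jD + iK.

**LEMMA 4.** Let π be tight on F, and suppose that it gives each spine vertex and each passenger a value within q of Π. Then every edge outside F has positive reduced cost, except possibly the spine edges and the edges from passengers to the spine.

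**PROOF.** Tightness on F gives the following values.

- $\pi(z_k)=2kD$ for k ≤ j, and $\pi(w_k)=\pi(w'_k)=(2k+1)D$ for k < j.
- The later sinks have potential −2M.
- $\pi(f_g)=2jD+gK$ for g ≥ i, and the near end has potential Π.
- The remaining sources, and also $w_j$ and $w'_j$, have the potential of their end of the spine.

For g > i we have $\pi(f_g)\ge\Pi+K>\Pi+q$. This settles the edge from $f_g$ to the spine. For g < i we have $\pi(f_g)\ge\Pi-q>2jD+gK$. Together with $\pi(z_k)<2jD$ for k ≠ j, this settles all edges $(f_g,z_k)$ outside F.

For k ≠ j, the sinks $w_k$ and $w'_k$ have potential less than Π − q. This settles the edges from the spine to them. Next, $\Pi+q\le 2jD+qK+q<(2j+1)D$, which settles $(0,w_j)$ and $(0,w'_j)$.

Finally, all potentials other than those of the root and the later sinks lie strictly between 0 and M. This settles the remaining edges at the root. □

### Counting the Pivots

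**PROOF OF THEOREM 2.** Extend F to a spanning tree by directing the whole spine one way and attaching every passenger to the end of higher potential. By Lemma 4, all nontree edges have positive reduced cost, for either direction. Thus A2 holds, and $x^0,x^1,x^2$ are the unique optimal flows at their times.

To obtain A3, add $2^{-k}$ to the cost of the kth edge. This changes the cost of every circuit by a nonzero amount of absolute value less than 1. Hence the two trees remain dual feasible, and every dual feasible tree for the new costs is dual feasible for the original integer costs. The rules run with the new costs. We continue to compute the potentials of a tree from the original ones.

The flows $x^0$ and $x^2$ use the spine in opposite directions. Passing from one to the other takes at least one change of tree and at least q pivots. There are q² pairs (i,j), so there are at least q² changes and q³ pivots. Neither rule can stop before these occur. Indeed, the flow on each edge of a fixed tree is monotone in ℓ, so a tree feasible for PROB(ℓ) and for (1) is feasible at all later times.

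It remains to show that the first rule makes at least q² pivots in the step from $x^1$ to $x^2$. We need two facts about its whole run.

*(a) Until its supply is first lowered, a sink is a leaf attached by its edge to the root.* This holds at the start, because a directed path to the root through a sink costs at least 2M − qK > M. At a pivot, such a sink lies outside S. The entering edge has its head in S, and the only edge out of the sink goes to the root. So the sink remains a leaf.

*(b) No edge from the root to a passenger is ever in the tree.* There is none at the start. If (0,u) entered, then S would contain both u and r ≠ u. Hence u would retain a tree edge to some spine vertex v. We would have π(v) = π(u) = 2M, and (0,v) would have negative reduced cost.

Now relabel the spine so that $v_0$ is the near end for i. The step from $x^0$ to $x^1$ removes no edge in the support of $x^0$. The next step, which has $r=a_{2i}$, therefore begins with the whole spine in the tree, directed toward $v_0$.

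By (a), every tree in this step contains F. Dual feasibility then puts the spine potentials within q of Π. A passenger has potential at least that of every spine vertex, so its edge to the root is not tight. By (b), it has a tree edge to the spine, and all its tree edges go to spine vertices of maximum potential. Lemma 4 now shows that the tree consists of F, spine edges, and edges from passengers to the spine.

Say that the tree has *peak* h if it contains the directed paths $v_0\to\cdots\to v_h$ and $v_q\to\cdots\to v_h$. Then $v_h$ is the only spine vertex of maximum potential, and every passenger is a leaf attached to it. The step begins with peak 0. We claim that peak h < q is followed eventually by peak h+1.

Consider any tree in the step that contains the two arms

$$v_0\to\cdots\to v_h\qquad\text{and}\qquad v_q\to\cdots\to v_{h+1}.$$

Passengers can be attached only to $v_h$ and $v_{h+1}$. The tree path from the root to r reaches $v_0$ through edges with positive flow, follows the first arm forward, and then crosses to the second arm. If it crosses by $(v_h,v_{h+1})$, the tree has peak h+1.

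Otherwise it crosses by $(v_{h+1},v_h)$ or through a passenger. In either case it leaves $v_h$ along a backward edge with zero flow. The tree is then infeasible for the new problem, and this is the edge that the rule removes. Both arms survive. Since the step has finitely many pivots, the claim follows.

Between consecutive peaks, a new edge enters at each of the q passengers. The step thus takes at least q² pivots, and the whole run takes at least q⁴. □

So the bound O(m⁴ log m) for the first rule is not attained, and the conjectured bound O(m³ log m) is false.

## 4. Rounding Up for Other Matrices

A *generalized network matrix* has at most one positive and at most one negative entry in each column. Such matrices describe networks with gains, and the class is closed under multiplying rows by positive numbers. In this section we do not assume that costs are generic.

### When the Number of Changes Is Finite

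Part (i) of the next theorem extends Lemma 3 of Orlin (1984). Its proof uses a familiar lattice property of these matrices; see Veinott (1989).

**THEOREM 3.** (i) Let A be a generalized network matrix, and suppose that each PROB(ℓ) has an optimal basis. Then a lazy sequence never returns to a basis that it has left, and so it changes fewer than $\binom nm$ times.

(ii) Let A be any other matrix whose columns include all the vectors $\pm e_i$. After the rows are multiplied by suitable positive numbers, there are b and c ≥ 0 for which every sequence of optimal bases changes infinitely often.

**PROOF.** Let y be a row of the inverse of a basis, and let $y^+$ be its positive part. If a column a has at most one entry of each sign and ya = 0, then $y^+a=0$. In case (i), $y^+$ is therefore orthogonal to the same m−1 independent columns as y. It is a multiple of y, so y ≥ 0 or y ≤ 0. Each basic variable is thus monotone in ℓ, and the basis is feasible on an interval of times. This proves (i).

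In case (ii), some column a has two nonzero entries of the same sign. We look only at the ends of phases, so we may take these to be the first two entries. Scale the rows so that $(a_1,a_2)=\pm(2,3)$. Let F consist of a and the scaled columns $e_3,\dots,e_m$. Give these columns cost 0 and all others cost 1. Let b be a/5 plus the sum of the other columns of F. Then (1) has a unique optimal solution, and its support is F.

Suppose that one basis were optimal for all large ℓ. By continuity it would be optimal for (1), so it would contain F. Its one remaining basic variable would be a fixed nonzero multiple of $3b_1(\ell)-2b_2(\ell)$. At the end of phase s this expression is

$$2^{-s}\big(3\lceil 2k/5\rceil-2\lceil 3k/5\rceil\big),\qquad k=\pm2^s,$$

where the sign is that of $a_1$. It is positive if k ≡ 1 and negative if k ≡ 2 (mod 5). Both cases occur infinitely often, a contradiction. □

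**REMARK 2.** Total unimodularity does not help. Write the 2 × 2 transportation problem with positive coefficients, and add the columns $\pm e_i$. Take supplies 2/5, 2/5 and demands 1/5, 3/5. Apply the proof above with $F=\{x_{11},x_{12},x_{22}\}$. Rounded supply minus rounded demand is negative after phases s ≡ 1 and positive after phases s ≡ 3 (mod 4). The basis therefore changes forever. Yet negating the two demand equations gives a network matrix.

**REMARK 3.** An algorithm that knows b exactly may stop once its basis is optimal for (1). This does not give a bound independent of b. Append to the example a separate network with two vertices of supplies 1/3 and −1/3−η. Give (1,2) and (0,2) cost 0, and give the other edges at the root cost 1. The only optimal tree consists of the two free edges. It is infeasible in every phase with $2^{-s}>3\eta$, and η > 0 may be as small as we please.

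### An Exponential Example with Gains

The next example has the recursive pattern of Zadeh's (1973) networks. We analyze it as a sequence of reflections, in the manner of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Exponentially many breakpoints are not enough for our purpose, since ordinary networks have them too. The breakpoints must lie at exponentially many orders of magnitude.

**THEOREM 4.** For each p ≥ 1 there is a generalized network problem with m = 2p+2 and n = 4p+2 for which every sequence of optimal bases changes at least $2^{p-1}-1$ times. Its data are rational, with exponentially many bits.

**PROOF.** Let $g_k=2^{2^k}$, $\lambda_0=1$, and $\lambda_{k+1}=(g_k+1/g_k)\lambda_k$. The variables are ξ, ξ′ and $\alpha_k,\alpha'_k,\beta_k,\beta'_k$ for 0 ≤ k < p. All are nonnegative. We use the abbreviations $X_0=\xi$, $Y_0=1-\xi'$, and

$$X_{k+1}=(\lambda_k-\alpha_k)/g_k+g_k\beta_k,\qquad Y_{k+1}=g_k(\lambda_k-\alpha'_k)+\beta'_k/g_k .$$

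The problem is to minimize $-Y_p$ subject to

$$\begin{aligned}-\xi-\xi'&=-1,\\ X_k+\alpha_k+\beta'_k&=\lambda_k &&(0\le k<p),\\ -Y_k-\alpha'_k-\beta_k&=-\lambda_k &&(0\le k<p),\\ X_p&=t.\end{aligned} \tag{3}$$

Each column has at most one entry of each sign. The columns with two entries connect all the rows, and the column of $\beta'_{p-1}$ has a single entry. Hence the rows are independent.

Let $Z_k$ be the set of pairs $(X_k,Y_k)$ allowed by the first equation and the equations with index less than k. We claim that $Z_k$ is the convex hull of the polygonal chain from (0,0) to $(\lambda_k,\lambda_k)$ whose successive edges are the vectors

$$(2^{-d},2^{d}),\qquad d=2^k-1,\ 2^k-3,\ \dots,\ 1-2^k. \tag{4}$$

This holds for k = 0. Given $(X,Y)\in Z_k$, the next two equations allow exactly $0\le\beta'_k\le\lambda_k-X$ and $0\le\beta_k\le\lambda_k-Y$. They give

$$(X_{k+1},Y_{k+1})=(X/g_k,\ g_kY)+(\beta'_k/g_k+g_k\beta_k)(1,1).$$

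These points fill the segment from $(X/g_k,g_kY)$ to its mirror image in the line on which the coordinates sum to $\lambda_{k+1}$. Since $Z_{k+1}$ is convex, it is the convex hull of the stretched chain and its mirror image. Stretching adds $2^k$ to each d and moves the end of the chain onto the mirror. The mirror image continues the chain with the values −d in reverse order. This proves the claim.

The slopes in (4) strictly decrease. So the chain for k = p is the graph of the optimal value of $Y_p$ as a function of t. Put $J=2^{p-1}$ and $t^*=\lambda_{p-1}/g_{p-1}$. The first half of the chain has its vertices at

$$t_j=t^*\,\frac{4^j-1}{4^J-1},\qquad 0\le j\le J .$$

Move all constants in (3) to the right. Divide the last equation by $t^*$, so that its right hand side is $t/t^*-1$. Divide the others by positive numbers so that their right hand sides are 0 or ±1. These are not affected by rounding.

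Take $t=4^{-J}t^*$. For 0 ≤ s ≤ 2J, the problem PROB(sm) is then (3) with t replaced by $2^{-s}t^*$. We have $t_1>4^{-J}t^*$ and $t_{j+1}>4t_j$. So each of the J open intervals $(t_j,t_{j+1})$ contains one of these values.

If a basis is optimal at two values of t, then the optimal value is affine between them. The J intervals therefore require J different bases. □

The true value of t lies in the interval visited last, so a test for optimality in (1) does not shorten this run.

## 5. Scaling an Arbitrary Linear Program

After step ℓ, the digits read so far confine b to a closed box. Its upper corner is b(ℓ), and its side in coordinate i is $2^{-s}$ if $b_i$ has been rounded to s places. So far we have always solved the problem at the upper corner. We now allow any point of the box.

More generally, let $Q_0\supseteq Q_1\supseteq\cdots$ be closed bounded boxes that contain the true data and arrive one at a time. They may be boxes for b alone, with A and c known, or boxes for the whole triple (A,b,c). We regard a basis as a set of m column indices. Let LIVE(Q) be the set of bases that are optimal for some data in Q.

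A *scaling rule* sees $Q_0,\dots,Q_\ell$ and selects a basis in LIVE($Q_\ell$). Any data in the box for which that basis is optimal can serve as the rounded problem.

**THEOREM 5.** Suppose that (1) has an optimal basis.

(i) If the boxes are for b alone, there is a deterministic scaling rule that makes $O(m^3\log^2(2n/m))$ changes.

(ii) If the boxes are for (A,b,c), there is a deterministic scaling rule that makes $O(m^4n^3\log^2 2n)$ changes.

(iii) In either case there is a randomized rule that makes at most m ln(en/m) expected changes on every fixed sequence of boxes.

(iv) Let m be even, k ≥ 1, and $n=m(32^k+1)/2$. There are A and c such that every randomized rule makes at least mk/4 = Ω(m log(n/m)) expected changes on the digit boxes of some b.

### The Deterministic Rule

Let $N=\binom nm$. Let 𝒮 be the family of all sets LIVE(Q), as Q ranges over the boxes. We keep a short list of bases that cannot all cease to be live unless half of the live bases do. The list is a net in the sense of Haussler and Welzl (1987). Nets are used in a related way for point location by Meiser (1993).

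```
Begin
    let H be empty;
    for ℓ = 0, 1, 2, ... do
    begin
        let S = LIVE(Q_ℓ);
        if H ∩ S is empty, then let H be a smallest subset of S
            that meets every S' in 𝒮 with S' ⊆ S and |S'| > |S|/2;
        keep the current basis if it is in S;
            otherwise select any basis in H ∩ S;
    end
end.
```

**LEMMA 5.** This rule selects at most (1 + log N)(1 + log |𝒮|) bases, each of them once.

**PROOF.** Take any nonempty collection of subsets of S, each containing more than half of S. By averaging, some element of S lies in more than half of these subsets. Choosing such elements repeatedly shows that |H| ≤ 1 + log |𝒮|.

The live sets decrease and are never empty. When H is replaced, the new live set is a member of 𝒮 that misses H. It therefore has at most half as many elements as the set for which H was chosen. Thus at most 1 + log N lists are used. A basis is abandoned only when it is no longer live, so it is never selected again. □

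Although there may be exponentially many bases, log |𝒮| is polynomial.

**LEMMA 6.** For boxes around b, $\log|\mathcal S|=O(m^2\log(2n/m))$. For boxes around (A,b,c), $\log|\mathcal S|=O(m^3n^3\log 2n)$.

**PROOF.** First let A and c be fixed, and let Q have lower corner l and upper corner u. Let B be a dual feasible basis matrix. It fails to be live exactly when the cone of its columns misses Q. By separation, this happens exactly when some y satisfies

$$yB\ge 0\qquad\text{and}\qquad y^+u-y^-l<0,$$

where $y^+$ and $y^-$ are the positive and negative parts of y.

The second expression is linear in y on each orthant. We may therefore take y on an extreme ray of the intersection of an orthant with {y : yB ≥ 0}. Such a y is orthogonal to m−1 independent columns of (A, I). Up to positive multiples, there are at most $R=2\binom{n+m}{m-1}$ such vectors for all bases together.

Hence LIVE(Q) is determined by the signs of R linear forms in the 2m variables (l,u). These forms have at most $(2R+1)^{2m}$ sign patterns. Since log R = O(m log(2n/m)), the first bound follows.

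For the second bound we use two published results.

- Let a formula have k existentially quantified real variables and h free variables, and let it involve R polynomials of degree at most D ≥ 2. It is equivalent to a formula without quantifiers that involves $(RD)^{O(kh)}$ polynomials of degree $(RD)^{O(k)}$ (Renegar 1992).
- Any R real polynomials of degree at most D in h variables have at most $(O(RD))^h$ sign patterns (Warren 1968; Pollack and Roy 1993).

Let d = mn + m + n be the number of data. By Cramer's rule, the optimality of a given basis is determined by the signs of at most n+1 polynomials in the data, each of degree at most m+1. The statement that the basis is live is thus an existential formula with d quantified variables and O(d) polynomials. Its 2d free variables are the corners of Q.

Eliminate the quantifiers for each of the N bases. We obtain $2^{O(d^2\log d)}$ polynomials of degree $2^{O(d\log d)}$ whose signs determine LIVE(Q). They have $2^{O(d^3\log d)}$ sign patterns. Since d = O(mn), the second bound follows. □

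### Randomized Rules

**PROOF OF THEOREM 5.** Lemmas 5 and 6 give (i) and (ii), because $N\le(en/m)^m$.

Part (iii) is the usual harmonic argument for uniform task systems (Borodin, Linial and Saks 1992). Put the N index sets in random order, and always select the first live one. For the analysis, list them by decreasing lifetime, with ties broken in a fixed way. The ith set on this list can be selected only if it comes first in the random order among the first i. This has probability 1/i. The expected number of changes is therefore at most

$$\frac12+\frac13+\cdots+\frac1N\le\ln N\le m\ln(en/m).$$

For (iv), let $K=32^k$. Take m/2 independent blocks with two rows each. Every block has the columns $(j,K)^{\mathsf T}$ with costs j², for 0 ≤ j ≤ K. By strict convexity of j², the dual feasible bases of a block are the pairs {j, j+1}.

Block h, for 0 ≤ h < m/2, has right hand side $2^{-5kh}(\beta_h,1)$. The numbers $\beta_h$ are independent and uniform on (0,1).

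Fix h, fix i with 1 ≤ i ≤ k, and put $\Delta=32^{-i}$. Consider the box of block h at the end of phase 5kh + 5i, in units of $2^{-5kh}$. Its points have first coordinate nonnegative and within Δ of $\beta_h$, and second coordinate in [1−Δ, 1]. The ratio of the two coordinates is thus within 4Δ of $\beta_h$. A basis that uses {j, j+1} in this block can be live only if

$$|\beta_h-j/K|\le 4\Delta+1/K\le5\Delta .$$

Five phases earlier, given everything that the rule has seen, $\beta_h$ is uniform on an interval of length 32Δ. The basis held at that time therefore survives these five phases with probability at most 10/32 < 1/2.

The mk/2 pairs (h,i) give disjoint periods. The expected number of changes is at least mk/4, and so it is at least this large for some fixed b. □

Two questions remain. We do not know whether a deterministic rule for b can match the randomized bound. Nor do we know whether a polynomial number of changes can be achieved by a rule that spends polynomial time on each step. By Theorem 4, rounding up does not provide such a rule even for networks with gains.

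## References

Armstrong, R. and Z. Jin (1997). A new strongly polynomial dual network simplex algorithm. *Mathematical Programming* 78, 131–148.

Bansal, N., M. Böhm, M. Eliáš, G. Koumoutsos and S. Umboh (2018). Nested convex bodies are chaseable. *Proceedings of SODA 2018*.

Ben-Tal, A. and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 193–205.

Borodin, A., N. Linial and M. Saks (1992). An optimal on-line algorithm for metrical task system. *Journal of the ACM* 39, 745–763.

Dadush, D., Z. K. Koh, B. Natura, N. Olver and L. Végh (2024). A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *Proceedings of STOC 2024*.

Edmonds, J. and R. Karp (1972). Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* 19, 248–264.

Haussler, D. and E. Welzl (1987). ε-nets and simplex range queries. *Discrete and Computational Geometry* 2, 127–151.

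Hladík, M. (2012). Interval linear programming: a survey. In *Linear Programming: New Frontiers in Theory and Applications*. Nova Science Publishers.

Kaibel, V. and K. Pashkovich (2011). Constructing extended formulations from reflection relations. *Proceedings of IPCO 2011*.

Le Bodic, P., J. Pavelka, M. Pfetsch and S. Pokutta (2015). Solving MIPs via scaling-based augmentation. arXiv:1509.03206.

Li, Y., J. Tang and C. Fang (2026). Strongly polynomial linear programming in O(nm² + m⁵⁰) operations. arXiv:2612.15390.

Meiser, S. (1993). Point location in arrangements of hyperplanes. *Information and Computation* 106, 286–303.

Orlin, J. (1984). Genuinely polynomial simplex and non-simplex algorithms for the minimum cost flow problem. Sloan Working Paper 1615-84, MIT.

Orlin, J. (1993). A faster strongly polynomial minimum cost flow algorithm. *Operations Research* 41, 338–350.

Orlin, J., S. Plotkin and É. Tardos (1993). Polynomial dual network simplex algorithms. *Mathematical Programming* 60, 255–276.

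Pollack, R. and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 573–577.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation* 13, 255–352.

Tardos, É. (1985). A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5, 247–255.

Veinott, A. (1989). Representation of general and polyhedral subsemilattices and sublattices of product spaces. *Linear Algebra and its Applications* 114/115, 681–704.

Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 167–178.

Zadeh, N. (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5, 255–266.
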